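# A short proof of Gibbs posterior consistency for value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Syring, Hong and Martin showed that their Gibbs posterior for value-at-risk (VaR) is consistent. We give a short, self-contained proof that bounds each posterior tail in terms of the empirical distribution function at a single point. Its only tools are the law of large numbers for Bernoulli trials and dominated convergence. For iid losses with an identifiable VaR, it yields almost sure consistency under any prior, proper or not, whose density is positive near the true VaR and for which the posterior exists. When the prior density is locally bounded above and away from zero, the same bound gives the root-$n$ concentration rate, provided that the loss distribution function moves away from the quantile level at least linearly. We show that this proviso is also necessary.

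*Keywords and phrases:* Concentration rate; discrepancy function; empirical distribution function; improper prior; quantile.

## 1 Introduction

The capital that a European insurer must hold is determined by a value-at-risk (VaR), that is, by a high quantile of its loss distribution. To quantify uncertainty about this quantile without modeling the losses, Syring, Hong and Martin (2018) proposed a Gibbs posterior distribution. Their main result, Theorem 3.1, says that this posterior is consistent when the losses are iid and integrable, the VaR is identifiable, and the prior is continuous and bounded away from zero near the true VaR. Our purpose is to give a simpler proof.

The existing consistency proofs that we know of follow the plan of Schwartz (1965). The posterior probability is written as a ratio, the numerator is shown to decay exponentially, and the denominator is shown to decay more slowly. Syring et al. (2018) carry this out using consistency of the M-estimator (Koltchinskii 1997), convexity, an analysis of the population discrepancy, and a denominator lemma from Ghosh and Ramamoorthi (2003). Sriram and Ramamoorthi (2014, Section 2.1), who study the same kind of posterior as a misspecified asymmetric Laplace model, combine that lemma with fractional moments and a covering argument. Martin and Syring (2022, Theorem 1) give numerator and denominator lemmas for general losses. The most economical route that we know of is that of Miller (2021, Theorems 2–3), who proves a deterministic Schwartz-type theorem and then derives its separation hypothesis from convexity. For a proper prior and an interior true value, his result already gives almost sure consistency.

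For a quantile, the comparison of exponential rates can be dropped altogether. We normalize the Gibbs weight to equal one at the *edge of the tail* to be bounded, instead of at the true value. As soon as one sample proportion falls on the correct side of the quantile level, the weight is at least one on a fixed interval next to the tail. The denominator is then bounded below by a *constant*, and the numerator only has to tend to zero. The proof needs no estimator, population discrepancy, uniform convergence or denominator lemma. It covers atoms, infinite means, a VaR on the boundary, and improper priors without extra work.

The ingredients have familiar sources. Checking the sign of a monotone estimating function at two points is the textbook proof that sample quantiles are consistent (Serfling 1980, Section 2.3; van der Vaart 1998, Lemma 5.10). Bounding a log-concave tail through its slope is the usual Mills ratio argument. The closest Bayesian precedent in technique is Hjort and Pollard (1993, Section 4B), who use convexity to obtain an exponential envelope and then apply dominated convergence, allowing improper priors. Their target is the limit law of the posterior mean, and they rely on a quadratic expansion about the estimator. Brunel (2026) uses convex analysis to prove Bernstein–von Mises theorems under log-concave priors. Our proofs invoke none of these results.

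Section 2 recalls the Gibbs posterior, and Section 3 specializes it to VaR and proves consistency. Two examples follow in Section 4, and some closing comments in Section 5. Appendix A reuses the tail bound to obtain the root-$n$ rate under a growth condition on the loss distribution, and shows that the condition cannot be removed.

## 2 Background on Gibbs posteriors

Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) with law $P$. A linking function $\ell_\theta(x)$ measures how poorly a parameter value $\theta\in\Theta$ fits an observation $x$, and its sample average $D_n(\theta)=n^{-1}\sum_{i=1}^n\ell_\theta(X_i)$ is the empirical discrepancy. Given a prior $\Pi$ and a fixed scale $\omega>0$, the Gibbs posterior (Zhang 2006; Bissiri et al. 2016) is the probability measure

$$\Pi_n(d\theta)\propto e^{-\omega nD_n(\theta)}\,\Pi(d\theta). \tag{1}$$

It is *consistent* at $\theta^\star$ if $\Pi_n(\{\theta:|\theta-\theta^\star|>\varepsilon\})\to0$ in probability for every $\varepsilon>0$. Subtracting from $D_n$ a quantity free of $\theta$ does not change $\Pi_n$, so we may normalize the weight in (1) at any point we like.

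## 3 Consistency for VaR

### 3.1 Setup

The losses and the parameter take values in $\mathbb R_+=[0,\infty)$. Write $F$ for the distribution function of $P$ and $F_n(t)=n^{-1}\sum_{i=1}^n1\{X_i\le t\}$. For a fixed $q\in(0,1)$, the VaR is $\theta^\star=\inf\{\theta:F(\theta)\ge q\}$. The linking function of Syring et al. (2018) is

$$\ell_\theta(x)=\tfrac12(|\theta-x|-x)+(\tfrac12-q)\theta=(\theta-x)_+-q\theta.$$

Since $(\theta-x)_+=\int_0^\theta1\{x\le t\}\,dt$, we have the standard representation (cf. Knight 1998)

$$D_n(\theta)=\int_0^\theta\{F_n(t)-q\}\,dt. \tag{2}$$

We make two standing assumptions. The first is that the VaR is identifiable:

$$F(\theta^\star-h)<q<F(\theta^\star+h)\quad\text{for all }h>0. \tag{3}$$

The left inequality holds by the definition of $\theta^\star$. Because $F(\theta^\star)\ge q$, the right one follows from the assumption in Syring et al. (2018) that $F(\theta)>F(\theta^\star)$ for all $\theta>\theta^\star$.

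The second is that the prior, a nonzero Borel measure on $\mathbb R_+$, satisfies

$$L:=\int e^{-\lambda_0\theta}\,\Pi(d\theta)<\infty\quad\text{for some }\lambda_0\ge0. \tag{4}$$

Every proper prior qualifies, with $\lambda_0=0$. In general, (4) says exactly that the posterior exists for all large $n$, because $D_n(\theta)-(1-q)\theta=-n^{-1}\sum_i\min(\theta,X_i)$ is a bounded function of $\theta$. We consider only such $n$.

### 3.2 Main result

The following contains Theorem 3.1 of Syring et al. (2018). It requires neither integrability of the losses nor continuity of the prior density.

**Theorem 3.1.** *Assume* (3) *and* (4)*, and let $\Pi$ have a density that is positive on a neighborhood of $\theta^\star$ in $\mathbb R_+$. Then, for every $\varepsilon>0$,*

$$\Pi_n(\{\theta:|\theta-\theta^\star|>\varepsilon\})\to0\quad\text{almost surely}.$$

*In particular, the Gibbs posterior is consistent.*

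*Proof.* It suffices to treat $\varepsilon=2h$ so small that the prior density is positive at all points of $\mathbb R_+$ within $2h$ of $\theta^\star$. For the right tail, put

$$a=\theta^\star+h,\qquad b=\theta^\star+2h,\qquad\lambda_n=\omega n\{F_n(a)-q\}.$$

By (1) and (2), $\Pi_n(d\theta)\propto w(\theta)\,\Pi(d\theta)$, where

$$w(\theta)=\exp\Bigl(-\omega n\int_b^\theta\{F_n(t)-q\}\,dt\Bigr).$$

Since $F_n$ is nondecreasing, $\omega n\{F_n(t)-q\}\ge\lambda_n$ for all $t\ge a$. So, whenever $\lambda_n\ge0$, we have $w\ge1$ on $[a,b]$ and $w(\theta)\le e^{-\lambda_n(\theta-b)}$ for $\theta>b$, and hence

$$\Pi_n((b,\infty))\le\frac1{\Pi([a,b])}\int_{(b,\infty)}e^{-\lambda_n(\theta-b)}\,\Pi(d\theta). \tag{5}$$

By the strong law of large numbers, $F_n(a)\to F(a)>q$, so $\lambda_n\to\infty$ almost surely. The integral in (5) then tends to zero by (4) and dominated convergence, while $\Pi([a,b])$ is a positive constant.

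For the left tail, put $a=\theta^\star-h$, $b=\theta^\star-2h$ and $\lambda_n=\omega n\{q-F_n(a)\}$. If $b\le0$, the tail is empty. Otherwise, since $\omega n\{q-F_n(t)\}\ge\lambda_n$ for all $t\le a$, the same reasoning gives, whenever $\lambda_n\ge0$,

$$\Pi_n([0,b))\le\frac1{\Pi([b,a])}\int_{[0,b)}e^{-\lambda_n(b-\theta)}\,\Pi(d\theta). \tag{6}$$

This too tends to zero almost surely, because $F_n(a)\to F(a)<q$. □

*Remark 3.1.* A small change covers every prior satisfying (4) that gives positive mass to each neighborhood of $\theta^\star$, with or without a density. For either choice of $b$ above, (3) gives $2\delta:=\int_{\theta^\star}^b\{F(t)-q\}\,dt>0$. The difference $D_n(b)-D_n(\theta^\star)$ is an average of bounded iid variables with mean $2\delta$, so almost surely it exceeds $\delta$ for all large $n$. As $D_n$ is 1-Lipschitz by (2), we then have $w\ge1$ on $U=\{\theta\in\mathbb R_+:|\theta-\theta^\star|\le\delta\}$. Thus the positive constant $\Pi(U)$ can serve as the denominator in (5) or (6), and the conclusion follows as before.

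### 3.3 Data-dependent scale

In practice $\omega$ is tuned using the sample. Inequalities (5) and (6) hold separately for each data set and each $\omega>0$, and the scale enters only through $\lambda_n$. Theorem 3.1 and its proof therefore remain valid for any data-dependent scale $\omega_n>0$ such that $n\omega_n\to\infty$ almost surely. We do not examine whether a particular tuning algorithm has this property.

## 4 Examples

### 4.1 Flat prior

The strength of identification at distance $h>0$ is measured by

$$g(h)=\min\{F(\theta^\star+h)-q,\;q-F(\theta^\star-h)\},$$

which is positive under (3). Let $\Pi$ be Lebesgue measure on $\mathbb R_+$, the improper prior used in the simulations of Syring et al. (2018). When $\lambda_n>0$, the right sides of (5) and (6) are at most $1/(h\lambda_n)$. Since $F_n(a)$ has variance at most $1/(4n)$, Chebyshev's inequality shows, for each tail, that $\lambda_n\ge\omega ng(h)/2$ outside an event of probability at most $1/\{ng(h)^2\}$. Hence, for all $n$ and all $h>0$,

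$$E\,\Pi_n(\{\theta:|\theta-\theta^\star|>2h\})\le\frac{2}{n\,g(h)^2}+\frac{4}{\omega nh\,g(h)}. \tag{7}$$

### 4.2 A loss density that vanishes at the VaR

Let $q=1/2$ and $F(x)=\{1+(x-1)^3\}/2$ on $[0,2]$. Then $\theta^\star=1$ and $g(h)=h^3/2$ for $h\le1$. Theorem 3.1 applies, and for the flat prior (7) gives concentration within $M_nn^{-1/6}$ of $\theta^\star$ for any $M_n\to\infty$.

By Theorem A.1 below, however, the root-$n$ rate fails here for every prior satisfying (4) whose density is continuous and positive at $\theta^\star$. These losses are bounded and meet the identifiability assumption of Syring et al. (2018). The supplementary rate theorem in the appendix of that manuscript therefore needs one more hypothesis, which we identify in Appendix A. Their consistency theorem is unaffected.

## 5 Discussion

The slope of the empirical discrepancy is $F_n-q$, which is monotone. A positive slope at one point thus does two jobs: it bounds the Gibbs weight below on an interval next to the right tail, and it bounds the weight above on the whole of that tail. Posterior consistency then follows from the same two Bernoulli averages that give consistency of the sample quantile.

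The bound also remains useful when $h$ shrinks with $n$, so the rate calculation in the appendix needs Chebyshev's inequality but no bracketing numbers or maximal inequalities. The argument does depend on the ordering of the real line, and it does not replace the general theorems cited in Section 1 for multivariate parameters or nonconvex losses.

## A Root-$n$ concentration

The posterior concentrates at the root-$n$ rate if

$$\Pi_n(\{\theta:|\theta-\theta^\star|>M_nn^{-1/2}\})\to0\quad\text{in probability, for every }M_n\to\infty. \tag{8}$$

With $g$ as in Section 4.1, the relevant growth condition is

$$\liminf_{h\downarrow0}\,g(h)/h>0. \tag{9}$$

It holds, for example, if $F$ has a positive derivative at $\theta^\star$. Root-$n$ rates under conditions of this kind are known; see Sriram and Ramamoorthi (2018) for quantile regression and Bhattacharya and Martin (2022) for multivariate quantiles.

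Condition (9) is equivalent to the local quadratic lower bound on $D=E\,D_n$ that Syring et al. (2018, display (4)) use in their rate proof. Indeed, by (2), for $\theta^\star\pm h\in\mathbb R_+$ the difference $D(\theta^\star\pm h)-D(\theta^\star)$ lies between $\frac h2|F(\theta^\star\pm\frac h2)-q|$ and $h|F(\theta^\star\pm h)-q|$. Their assumption that the prior density is continuous and positive at $\theta^\star$ implies the local bounds required next.

**Theorem A.1.** *Assume* (3) *and* (4)*. Let $\Pi$ have a density $\pi$ such that, for some $r>0$,*

$$0<\underline\pi\le\pi(\theta)\le\overline\pi<\infty\quad\text{for all }\theta\in\mathbb R_+\text{ with }|\theta-\theta^\star|\le r.$$

*Then* (8) *holds if and only if* (9) *holds.*

*Proof.* Assume (9), and choose $c>0$ with $g(h)\ge2ch$ for all small $h$. Replacing $M_n$ by $\min(M_n,n^{1/4})$ only enlarges the set in (8), so we may suppose that $h=\frac12M_nn^{-1/2}\to0$. Put $\kappa=\omega nch$, which tends to infinity, and take $n$ so large that $g(h)\ge2ch$, $4h\le r$ and $\kappa>\lambda_0$.

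Consider either tail, assumed nonempty, with $a$, $b$ and $\lambda_n$ as in (5) or (6). By Chebyshev's inequality, $\lambda_n\ge\kappa$ outside an event of probability at most $1/(4nc^2h^2)=1/(cM_n)^2$. Where $|\theta-b|\le r/2$, we have $\pi(\theta)\le\overline\pi$. Elsewhere,

$$e^{-\kappa|\theta-b|}\le e^{-(\kappa-\lambda_0)r/2}\,e^{-\lambda_0(\theta-b)}.$$

Since $b\le\theta^\star+r/2$, it follows that

$$\int e^{-\kappa|\theta-b|}\,\Pi(d\theta)\le\frac{2\overline\pi}{\kappa}+Le^{\lambda_0(\theta^\star+r)}e^{-\kappa r/2}\le\frac C\kappa,$$

with $C$ independent of $n$. The denominator in (5) or (6) is at least $\underline\pi h$, and $\kappa h=\omega cM_n^2/4$. Adding the two tails gives

$$E\,\Pi_n(\{\theta:|\theta-\theta^\star|>M_nn^{-1/2}\})\le\frac2{M_n^2}\Bigl(\frac1{c^2}+\frac{4C}{\underline\pi\,\omega c}\Bigr)\to0,$$

which implies (8).

Conversely, suppose that (9) fails. Take $h_k\downarrow0$ such that $\gamma_k=g(h_k)$ satisfies $\gamma_k/h_k\to0$, and set $n_k=\lceil1/(h_k\gamma_k)\rceil$. Then

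$$n_kh_k^2\ge h_k/\gamma_k\to\infty\qquad\text{and}\qquad n_k\gamma_k^2\le\gamma_k/h_k+\gamma_k^2\to0.$$

Passing to a subsequence, we may assume that $h_k\le r$, that $n_k$ is strictly increasing, and that the minimum defining $g(h_k)$ is always attained on the same side of $\theta^\star$.

Suppose it is the right side. Then $n_kF_{n_k}(\theta^\star+h_k)$ is binomial with success probability $q+\gamma_k=q+o(n_k^{-1/2})$. By the Lindeberg central limit theorem, the event $\{F_{n_k}(\theta^\star+h_k)\le q\}$ has probability tending to $1/2$. On this event, (2) shows that $e^{-\omega n_kD_{n_k}}$ is nondecreasing on $[0,\theta^\star+h_k]$. Define

$$A_k=\{\theta\in\mathbb R_+:|\theta-\theta^\star|\le h_k/2\},\qquad B_k=(\theta^\star+h_k/2,\;\theta^\star+h_k].$$

The weight at each point of $A_k$ is at most the weight at each point of $B_k$, and $\Pi(A_k)\le\rho\,\Pi(B_k)$ with $\rho=2\overline\pi/\underline\pi$. Therefore

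$$\Pi_{n_k}(A_k)\le\rho\,\Pi_{n_k}(B_k)\le\rho\,\Pi_{n_k}(A_k^c),$$

so $\Pi_{n_k}(A_k^c)\ge1/(1+\rho)$ on this event. Thus (8) fails for the divergent sequence given by $M_n=n_k^{1/2}h_k/2$ for $n_k\le n<n_{k+1}$.

If the minimum is attained on the left, then $F(\theta^\star-h_k)\to q$, which forces $\theta^\star>0$. For large $k$, the same argument applies with $B_k=[\theta^\star-h_k,\,\theta^\star-h_k/2)$ and the event $\{F_{n_k}(\theta^\star-h_k)\ge q\}$, on which the weight is nonincreasing on $[\theta^\star-h_k,\infty)$. □
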